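\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}

\title{A Newton Augmented Lagrangian Method for Constrained Lasso\\ with Fourth-Root Dependence on the Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasso with $s$ linear equality constraints is a standard model for variable selection with prior information. Deng and So solve it by an augmented Lagrangian method, and prove that their inner Newton solver converges superlinearly in the limit under constraint nondegeneracy. We give an inner solver that needs no regularity assumption and has a global bound. For penalty $\sigma$, design $A$ and any $t$, it computes the exact multiplier update in $\tO(\sqrt{s+t+1}+\sqrt\sigma\,\gamma_{t+1})$ Newton steps, where $\gamma_{t+1}$ is the $(t+1)$-st singular value of $A$ on the null space of the constraints. Nesting an interior point method inside an accelerated method pays the product of these two costs, and we pay their sum. In particular, $\tO(\sqrt{s+1}+(\sigma\|A\|_F^2)^{1/4})$ steps always suffice. The number of variables and the smallest nonzero coefficient of the update enter only through logarithms.
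\end{abstract}

\section{Introduction}
In many variable selection problems the regression coefficients are known to satisfy linear relations. This leads to the constrained Lasso \cite{GKZ},
\begin{equation}\label{P}
\min_x\ f(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1\qquad\text{s.t.}\quad Bx=d,
\end{equation}
where $A\in\R^{m\times n}$, $B\in\R^{s\times n}$ and $\lambda>0$. We assume only that \eqref{P} is feasible. One example is regression on compositional data, where the coefficients sum to zero \cite{LSFL}. Another is the generalized Lasso with a penalty matrix of full column rank, which takes the form \eqref{P} with $d=0$ \cite{GKZ}.

Deng and So \cite{DS} apply the augmented Lagrangian method (ALM) to the dual of \eqref{P}, and solve each subproblem by a semismooth Newton method. Their outer loop is superlinear when the penalty $\sigma$ tends to infinity (their Theorem 3). Their inner loop is superlinear if the columns of $B$ on the support of the subproblem solution span $\R^s$ (their Theorem 5). This condition, constraint nondegeneracy, fails whenever that solution has fewer than $s$ nonzeros. Even when it holds, the theorem does not bound the number of Newton steps, so the price of a large penalty remains unknown.

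\paragraph{Our contributions}
We average the semismooth Newton matrix over a Gaussian perturbation whose covariance is proportional to the inverse of the averaged matrix. We shrink the perturbation while a primal-dual iteration handles the small singular values of $A$. This gives three results.
(a) Every ALM subproblem is solved to high accuracy, from any feasible point, in $\tO(\sqrt{s+t+1}+\sqrt\sigma\gamma_{t+1})$ Newton steps whose matrices have order $s+t$ (Theorem~\ref{main}).
(b) One further semismooth Newton step gives the exact multiplier update, without nondegeneracy or strict complementarity. Under the hypothesis of \cite[Theorem 5]{DS}, it also gives the exact point that their inner iterates approach (Theorem~\ref{exact}).
(c) The total number of Newton steps of the ALM grows at most like the fourth root of the error bound modulus, up to logarithms (Theorem~\ref{outer}).

\section{Related work}
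The method of \cite{DS} builds on \cite{ZST,LST18}. Nondegeneracy can be avoided by adding a proximal term to the subproblem \cite{LST20}. For polyhedral projection, Ding, Feng and Li \cite{DFL} avoid it by changing the dual representative, and obtain global convergence with a local superlinear rate. K.~Deng \cite{KD} proves finite termination for least squares with a polyhedral penalty under a rank condition. These fast rates are asymptotic. Global rates for regularized semismooth Newton methods, such as those of \cite{ADS}, depend on global smoothness constants. The path algorithm of \cite{HBL} solves the constrained Lasso without a constraint qualification, with an exponential bound on its steps.

The best global bounds that we know of come from two other sources. Interior point methods take $\tO(\sqrt n)$ steps \cite{NN}, and Lee and Sidford \cite{LS} replace $n$ by the rank for linear programs. The accelerated proximal gradient method \cite{Nes} solves the subproblem with $\tO(1+\sqrt\sigma\gamma_1)$ proximal steps. Moving $t$ leading singular directions into the proximal step replaces $\gamma_1$ by $\gamma_{t+1}$; see \cite{MJ,BFO} for such low-rank metrics. Each proximal step is then a separable problem with $s+t$ coupling rows. Even if it is solved at the Lee--Sidford rate, the total is
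\begin{equation}\label{product}
\tO\big(\sqrt{s+t+1}\cdot(1+\sqrt\sigma\gamma_{t+1})\big).
\end{equation}
We replace this product by a sum. An additive bound is classical for conjugate gradients with outlying eigenvalues \cite{AL}, but there the problem is linear. Gradient sliding \cite{Lan} also separates two costs, and \cite{LMYZ} also runs a splitting method along a barrier path. To our knowledge neither gives the bound proved here.

Several of our ingredients are borrowed. The splitting is that of Chambolle and Pock \cite{CP}, viewed as a proximal point iteration following He and Yuan \cite{HY}. Smoothing a kink by convolution is standard \cite{CM}. Our smoothed objective is the one used in Gaussian variational inference, whose stationarity equations, convexity and relation to Newton's method appear in \cite{OA,CB,KR}. It plays the role that the weighted barrier plays in \cite{LS}.

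\section{Problem formulation and an augmented Lagrangian method}
\subsection{The subproblem and its optimality conditions}
Deleting redundant equations, we take $B$ to have full row rank $s$. Put
\[
\bar A=\begin{bmatrix}A\\-B\end{bmatrix},\qquad H_0=\diag(I_m,0),\qquad h_0=(b,-d),
\]
and let $\soft_a$ be soft thresholding at level $a$. For a multiplier $\hat x$ and a penalty $\sigma>0$, the subproblem of \cite{DS} is, up to a constant,
\begin{equation}\label{dual}
\min_{y=(u,v)}\ \tfrac12y^TH_0y+h_0^Ty+\tfrac1{2\sigma}\|\soft_{\sigma\lambda}(\hat x-\sigma\bar A^Ty)\|^2 .
\end{equation}
A point $\hat y$ is optimal if and only if
\begin{equation}\label{kkt}
H_0\hat y+h_0=\bar Ax^\star,\qquad\text{where } x^\star=\soft_{\sigma\lambda}(\hat x-\sigma\bar A^T\hat y).
\end{equation}
The vector $x^\star$ is the exact multiplier update. Conditions \eqref{kkt} are also the KKT conditions of
\begin{equation}\label{prox}
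\min_x\ F(x):=f(x)+\tfrac1{2\sigma}\|x-\hat x\|^2\qquad\text{s.t.}\quad Bx=d .
\end{equation}
Hence $\hat y$ exists, and $x^\star$ is the unique solution of \eqref{prox}. We write $x^\star=P_\sigma(\hat x)$.

\subsection{The outer method}
We state the ALM in its proximal point form \cite{Roc}.

\begin{alg}[ALM]\label{alm}
Choose a feasible $x^0$. For $k=0,1,\dots$, choose $\sigma_k,\delta_k>0$ and use Algorithm~\ref{newton} to compute $x^{k+1}$ with $\|x^{k+1}-P_{\sigma_k}(x^k)\|\le\delta_k$.
\end{alg}

\section{An averaged Newton method to solve the ALM subproblem}\label{sec4}
Let $\Pi$ be the orthogonal projector onto $\ker B$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $A\Pi$, continued by zeros. Fix an integer $0\le t\le\rank(A\Pi)$, a feasible point $x^0$ and $\varepsilon\in(0,\frac12]$. Define
\begin{equation}\label{params}
p=s+t,\quad \kappa=1+\sigma\gamma_{t+1}^2,\quad \Omega=\sqrt{2\sigma F(x^0)}+n\sigma\lambda,\quad \Lambda=C_0\log(2n\kappa/\varepsilon),
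\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\subsection{Splitting the design}
The substitution $x\mapsto\sqrt\sigma x$ reduces \eqref{prox} to the case $\sigma=1$. It preserves $\kappa$ and scales $\Omega$ like $x$. \emph{We assume $\sigma=1$ in the rest of this section and in the proof of Theorem~\ref{main}.}

On the feasible set we may replace $(A,b)$ by $(A\Pi,\,b-AB^\dagger d)$. Rotating the rows by a singular value decomposition gives
\[
\|Ax-b\|^2=\|A_1x-b_1\|^2+\|A_2x-b_2\|^2,\qquad \|A_2\|=\gamma_{t+1},
\]
where $A_1$ has $t$ nonzero orthogonal rows in $\ker B$. Set
\[
\omega=\frac1{1+2\sqrt\kappa},\qquad G=\begin{bmatrix}A_1\\-B\end{bmatrix},\qquad H=\diag(\omega^{-1}I_t,0),\qquad h=(b_1,-d).
\]
The matrix $G$ has full row rank $p\le n$, and we call its columns $g_j$. From now on $\soft$ means $\soft_{\omega\lambda}$. For $z=(\bar x,\bar u)$ let
\[
c(z)=(1-\omega)\bar x+\omega\hat x-\omega A_2^T\bar u,\qquad
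\theta_z(y)=\tfrac12y^THy+h^Ty+\tfrac12\|\soft(c(z)-G^Ty)\|^2 .
\]
Thus $\theta_z$ has the form \eqref{dual}, with only $p$ variables. Given also $x\in\R^n$, put
\begin{equation}\label{wr}
u=(1-\omega)\bar u+\omega\big(A_2(2x-\bar x)-b_2\big),\qquad w=(x,u),\qquad r=z-w .
\end{equation}
A Chambolle--Pock iteration would minimize $\theta_z$, take $x=\soft(c(z)-G^Ty)$, and replace $z$ by $w$. We avoid solving each of these problems from scratch by tracking a smoothed minimizer.\subsection{Averaging the Newton matrix}
A \emph{state} is a tuple $(z,\mu,y,S)$ with $\mu>0$, $y\in\R^p$ and $S\in\R^{p\times p}$ nonsingular. For $\zeta\sim N(0,I_p)$, the pair $(y,S)$ is meant to minimize
\[
\mu^{-1}\,\E\,\theta_z(y+S\zeta)-\log|\det S| .
\]
For a standard normal scalar $\zeta_0$ let
\[
\chi(\xi,\rho)=\E\soft(\xi+\rho\zeta_0),\qquad q(\xi,\rho)=\mathbb P(|\xi+\rho\zeta_0|>\omega\lambda).
\]
A state determines
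\begin{gather*}
\xi=c(z)-G^Ty,\qquad \ell_j=S^Tg_j,\qquad \rho_j=\|\ell_j\|,\\
x_j=\chi(\xi_j,\rho_j),\qquad q_j=q(\xi_j,\rho_j),\qquad Q=\diag(q_j),\qquad V=H+GQG^T,
\end{gather*}
and then $w$ and $r$ through \eqref{wr}. The matrix $V$ is the average of the semismooth Newton matrices of $\theta_z$ at $y+S\zeta$. The stationarity residuals are
\[
R_y=\mu^{-1}S^T(Hy+h-Gx),\qquad R_S=\mu^{-1}S^TVS-I,\qquad \Res=\|(R_y,R_S)\| .
\]
Here and below, $\|(a,E)\|^2=\|a\|^2+\|E\|_F^2$ for a vector $a$ and a matrix $E$. We use the parameters
\[
\eta=\Lambda^{-3},\quad \vartheta=e^{-\Lambda/8},\quad \alpha=\min\Big\{\frac\omega2,\frac{\Lambda^{-5}}{\sqrt{p+1}}\Big\},\quad \mu_0=4\Lambda^6\Omega^2,\quad \mu_{\rm end}=\frac{\varepsilon^2\Omega^2}{\Lambda n\kappa^2}.
\]

To \emph{correct} a state, consider the following function of $a\in\R^p$ and a symmetric matrix $E$:
\[
\Phi(a,E)=\mu^{-1}\,\E\,\theta_z\big(y+Sa+S(I+E)\zeta\big)-\log\det(I+E).
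\]
Run gradient descent on $\Phi$ from $(0,0)$ with step size $\Lambda^{-2}$. Stop when the state $(z,\mu,y+Sa,S(I+E))$ has $\Res\le\vartheta$, and move to that state.

\begin{alg}[Averaged Newton method]\label{newton}\mbox{}
\begin{enumerate}
\item Set $z=(x^0,A_2x^0-b_2)$, $\mu=\mu_0$, $y=(H+GG^T)^{-1}(Gc(z)-h)$ and $S=\sqrt\mu\,(H+GG^T)^{-1/2}$. Correct this state.
\item While $\mu>\mu_{\rm end}$, do the following.
\begin{enumerate}
\item For $\tau\in[0,1]$ define
\[
z_\tau=z-\tau r,\qquad \mu_\tau=(1-\tau\alpha)\mu,\qquad y_\tau=y+V^{-1}GQ\big(c(z_\tau)-c(z)\big),
\]
and let $R(\tau)$ be the value of $\Res$ at $(z_\tau,\mu_\tau,y_\tau,S)$.
\item If $R(1)\le\eta$, take $\tau=1$ (a \emph{full} iteration). Otherwise use bisection to find $\tau\in(0,1)$ with $\eta/2\le R(\tau)\le\eta$ (a \emph{partial} iteration).
\item Move to $(z_\tau,\mu_\tau,y_\tau,S)$ and correct it.
\end{enumerate}
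\item Return $x$.
\end{enumerate}
\end{alg}

\subsection{Implementation and cost}
The algorithm is deterministic. Let $\mathcal N$ be the normal distribution function, $\psi(a)=a\mathcal N(a)+\mathcal N'(a)$, and $a_\pm=(\pm\xi-\omega\lambda)/\rho$. For $\rho>0$,
\[
\chi=\rho\big(\psi(a_+)-\psi(a_-)\big),\qquad q=\mathcal N(a_+)+\mathcal N(a_-).
\]
The gradient of $\Phi$ is expressed through the residuals in \eqref{grad} below.

We count as one \emph{Newton step} every formation of a matrix $H+GQG^T$, including those in the bisection and in the correction. A step makes a bounded number of sweeps over the columns, treating them independently and summing the results, and at most one factorization of order $p$. It costs $O(np^2+n)$ operations and a bounded number of products with $A_2$ and $A_2^T$. We work in exact real arithmetic, with evaluations of $\mathcal N$ and $\mathcal N'$ allowed. The singular value decomposition is computed once for all subproblems.

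\section{Convergence analysis}
The proofs are in Appendix~\ref{app}.

\subsection{Convergence of the augmented Lagrangian method}
Let $\cX$ be the solution set of \eqref{P}, and let $\bar f$ be $f$ plus the indicator of the constraints. The map $(\partial\bar f)^{-1}$ is polyhedral. By Robinson's theorem \cite{Rob}, there are $\kappa_1,\delta_1>0$ such that $\dist(x,\cX)\le\kappa_1\|g\|$ whenever $g\in\partial\bar f(x)$ and $\|g\|\le\delta_1$. Hence every $D>0$ has a modulus $\kappa_\phi\le\max\{\kappa_1,D/\delta_1\}$ with
\begin{equation}\label{eb}
\dist(x,\cX)\le\kappa_\phi\dist(0,\partial\bar f(x))\qquad\text{whenever }\dist(x,\cX)\le D .
\end{equation}
This is the error bound of \cite[Theorem 1]{DS}, stated on a bounded set.

\begin{thr}\label{outer}
Let $D\ge\dist(x^0,\cX)$ and $0<\delta<D$, and let $\kappa_\phi>0$ satisfy \eqref{eb}. Algorithm~\ref{alm} with $\sigma_k=4\kappa_\phi$ and $\delta_k=\delta/2$ finds a point within $\delta$ of $\cX$ in a total of
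\[
\tO\Big(\min_t\big\{\sqrt{s+t+1}+\sqrt{\kappa_\phi}\,\gamma_{t+1}\big\}\Big)\le\tO\Big(\sqrt{s+1}+(\kappa_\phi\|A\|_F^2)^{1/4}\Big)
\]
Newton steps. The hidden factor is polylogarithmic in $n$, $1+\kappa_\phi\|A\|^2$ and $(D+\sqrt{\kappa_\phi f(x^0)}+\kappa_\phi\lambda)/\delta$.
\end{thr}

\subsection{Convergence of the averaged Newton method}
The next theorem is our main result.

\begin{thr}\label{main}
For every feasible problem \eqref{P}, every $\hat x$ and every $\sigma>0$, Algorithm~\ref{newton} with the parameters \eqref{params} stops after
\[
O\big(\Lambda^{10}\sqrt{s+t+1}+\Lambda^5\sqrt\kappa\big)
\]
Newton steps. Its output satisfies $\|x-x^\star\|\le\varepsilon\Omega$.
\end{thr}

\begin{cor}\label{cor}
For a suitable $t$, the number of steps in Theorem~\ref{main} is
\[
O\Big(\Lambda^{10}\Big[\sqrt{s+1}+\min\big\{\sqrt\sigma\|A\|,\ (\sigma\|A\|_F^2)^{1/4},\ \sqrt m\big\}\Big]\Big).
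\]
\end{cor}

Let $x_{\min}$ be the smallest nonzero $|x^\star_j|$, with $x_{\min}=\infty$ if $x^\star=0$. The following statement uses the original data.

\begin{thr}\label{exact}
Suppose that $2\varepsilon\Omega<x_{\min}$, and let $x$ be the output of Algorithm~\ref{newton}. Put $J=\{j:|x_j|>\varepsilon\Omega\}$ and $\tilde x_J=\hat x_J-\sigma\lambda\sign(x_J)$. Then the semismooth Newton system
\begin{equation}\label{last}
(H_0+\sigma\bar A_J\bar A_J^T)\,y=\bar A_J\tilde x_J-h_0
\end{equation}
is consistent. Every solution $y$ gives the exact update: $x^\star_J=\tilde x_J-\sigma\bar A_J^Ty$, and $x^\star$ vanishes outside $J$. If constraint nondegeneracy holds, that is, $\rank(B_J)=s$, then $y$ is also the exact minimizer of \eqref{dual}.
\end{thr}

\begin{rmk}
One need not know $x_{\min}$. Run the method with $\varepsilon=(2n\kappa)^{-2^i}$ for $i=0,1,\dots$. Every run with $2\varepsilon\Omega<x_{\min}$ gives $x^\star$. The costs grow geometrically, so the cost up to the first such run obeys Theorem~\ref{main} with $\Lambda=O(\log(2n\kappa(1+\Omega/x_{\min})))$.
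\end{rmk}

\begin{rmk}
The two costs add for the following reason. A partial iteration occurs only when the linear prediction $y_\tau$ fails. We show that this forces a definite decrease in the squared splitting residual divided by $\mu$. A full iteration can increase that quantity only slightly. So the number of partial iterations is bounded by the same order as the number of full ones.
\end{rmk}

\section{Examples}
We report no experiments, and instead specialize the bounds to two model classes tested in \cite{DS}.

\paragraph{Sum to zero constraints}
Here $s=1$. Suppose that $\gamma_i^2=1/i$ for $i\le m$, and that $1\le\sigma\le m$. The nested bound \eqref{product} is at least of order $\sigma^{1/2}$ for every $t$. Theorem~\ref{main} with $t=\lfloor\sqrt\sigma\rfloor$ gives $\tO(\sigma^{1/4})$.

\paragraph{Generalized Lasso}
Here $d=0$, so $B_Jx^\star_J=0$. For $s\ge1$, nondegeneracy therefore fails whenever $x^\star$ has at most $s$ nonzeros, and \cite[Theorem 5]{DS} does not apply. Theorems~\ref{main} and~\ref{exact} with $t=0$ give the exact update in $\tO(\sqrt s+\sqrt\sigma\|A\|)$ steps. If $\sigma\|A\|^2$ is of order $s$, this is $\tO(\sqrt s)$, whereas \eqref{product} with $t=0$ can be of order $s$.

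\section{Conclusion}
The multiplier update for the constrained Lasso can be computed exactly, without nondegeneracy, in a number of Newton steps that adds the cost of the constraints and large singular values to the cost of the remaining spectrum. The result concerns a new inner solver, not the unmodified solver of \cite{DS}. It bounds the number of sequential steps. We do not claim a better arithmetic cost than methods that maintain inverses, such as \cite{BLSS}. The logarithmic factors are large and have not been optimized. Reducing them, and restoring column sparsity by dropping very small $q_j$, are natural next problems.

\appendix
\section{Proofs}\label{app}
\subsection{Proof for the augmented Lagrangian method}
\begin{proof}[Proof of Theorem~\ref{outer}]
Let $\sigma=4\kappa_\phi$ and $d_k=\dist(x^k,\cX)$, and suppose that $d_k\le D$. Put $x^+=P_\sigma(x^k)$. The map $P_\sigma$ is firmly nonexpansive and fixes $\cX$, so $\dist(x^+,\cX)$ and $\|x^+-x^k\|$ are at most $d_k$. Since $(x^k-x^+)/\sigma\in\partial\bar f(x^+)$, \eqref{eb} gives
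\[
d_{k+1}\le d_k/4+\delta/2\le D .
\]
Thus $d_K\le\delta$ for $K=\lceil\log_4(3D/\delta)\rceil$, and $\|x^k-x^0\|\le2KD$ for $k\le K$. Use the feasible point $x^0$ in every subproblem. Then $\Omega\le\sqrt{2\sigma f(x^0)}+2KD+n\sigma\lambda$. Now apply Theorem~\ref{main} and Corollary~\ref{cor}, proved below, with $\varepsilon=\min\{\frac12,\delta/(2\Omega)\}$.
\end{proof}

\subsection{Proofs for the averaged Newton method}
\paragraph{Conventions}
The letter $C$ denotes absolute constants that do not depend on $C_0$. Let $N=2n\kappa/\varepsilon\ge4$, so that $\vartheta=N^{-C_0/8}$. A quantity is \emph{moderate} if it is at most $(N\Lambda)^C$. We write $\negl$ for $\vartheta$ times a nonnegative moderate quantity. Only finitely many such bounds occur. For large $C_0$, each $\negl$ is therefore at most $\Lambda^{-20}$, and $\Lambda$ exceeds any required absolute constant.

All states below have $\mu_{\rm end}/2\le\mu\le\mu_0$, so $\Omega^2/\mu$ and $\lambda^2/\mu$ are moderate. We write $\|a\|_K^2=a^TKa$ and $\langle a,a'\rangle_K=a^TKa'$. If $p=0$, all terms involving $y$ or $S$ are absent.

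For a state, define the random vectors
\[
Y=y+S\zeta,\qquad \Xi=c(z)-G^TY,\qquad X=\soft(\Xi),\qquad \Gamma=\nabla\theta_z(Y)=HY+h-GX .
\]
Then $\E X=x$. By the definitions and Gaussian integration by parts,
\begin{equation}\label{stein}
\E\,\Gamma=\mu S^{-T}R_y,\qquad \E\,\Gamma\zeta^T=VS=\mu S^{-T}(I+R_S).
\end{equation}

The first lemma concerns a single coordinate.

\begin{lem}\label{scalar}
Let $\rho>0$ and $\nu:=|\rho'-\rho|\le\Lambda^{-3/2}\rho$.

(a) If $|\xi'-\xi|\le\Lambda^{-3/2}\rho$, then the probabilities $P,P'$ of any event under $N(\xi,\rho^2)$ and $N(\xi',\rho'^2)$ satisfy $P'\le2P+\vartheta$ and $P\le2P'+\vartheta$.

(b) For arbitrary $\xi,\delta\in\R$ put
\begin{gather*}
k=\chi(\xi+\delta,\rho)-\chi(\xi,\rho),\qquad e=\chi(\xi+\delta,\rho')-\chi(\xi+\delta,\rho),\\
\beta=k(\delta-k),\qquad \pi=q(\xi+\delta,\rho)\big(1-q(\xi+\delta,\rho)\big).
\end{gather*}
Then $\beta\ge0$, and
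\begin{align}
\rho\,|k-q(\xi_0,\rho)\delta|&\le2\sqrt\Lambda\,\beta+\vartheta\delta^2\qquad\text{for }\xi_0\in\{\xi,\xi+\delta\},\label{s1}\\
|e|&\le8\sqrt\Lambda\,\nu(\pi+\vartheta),\label{s2}\\
(k+e)(\delta-k-e)&\ge\beta/2-C\Lambda\nu^2(\pi+\vartheta)-2\vartheta\delta^2 .\label{s3}
\end{align}
\end{lem}

\begin{proof}
(a) On the interval with center $\xi$ and radius $\sqrt\Lambda\rho$, the logarithm of the ratio of the two densities is $O(\Lambda^{-1/2})$. The complement of this interval has probability at most $\vartheta$ under either law.

(b) Let $\mathcal A$ be the event $|\xi+\rho\zeta_0|>\omega\lambda$. We have $\partial_\xi\chi=q$ and
\[
\partial_\rho\chi=\rho\,\partial_\xi q=\E[\zeta_0 1_{\mathcal A}]=-\E[\zeta_0 1_{\mathcal A^c}] .
\]
Splitting these expectations at $|\zeta_0|=\sqrt\Lambda$ gives
\begin{equation}\label{der}
|\partial_\rho\chi|=\rho|\partial_\xi q|\le\sqrt\Lambda\min\{q,1-q\}+\vartheta\le2\sqrt\Lambda\,q(1-q)+\vartheta .
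\end{equation}
Let $\bar q$ be the average of $q(\cdot,\rho)$ on the segment from $\xi$ to $\xi+\delta$. Then $k=\bar q\delta$ and $\beta=\bar q(1-\bar q)\delta^2\ge0$. The difference $|\bar q-q(\xi_0,\rho)|$ is at most the integral of $|\partial_\xi q|$ over the segment. By concavity, the integral of $q(1-q)$ is at most $|\delta|\bar q(1-\bar q)$. So \eqref{der} gives \eqref{s1}.

By (a), $q(1-q)\le4\pi+\vartheta$ at $(\xi+\delta,\rho'')$ for every $\rho''$ between $\rho$ and $\rho'$. Integrating \eqref{der} in $\rho$ gives \eqref{s2}.

If $\pi\le2\bar q(1-\bar q)$, then $\pi|\delta|\le\sqrt{2\pi\beta}$. Otherwise $\pi\le2|q(\xi+\delta,\rho)-\bar q|$, and \eqref{s1} gives $\pi|\delta|\le(4\sqrt\Lambda\beta+2\vartheta\delta^2)/\rho$. Using \eqref{s2} and $\nu/\rho\le\Lambda^{-3/2}$, we get in both cases
\begin{align*}
|e\delta|&\le8\sqrt\Lambda\,\nu\sqrt{2\pi\beta}+32\Lambda^{-1/2}\beta+\vartheta\delta^2+8\sqrt\Lambda\,\nu\vartheta|\delta|\\
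&\le\beta/2+C\Lambda\nu^2(\pi+\vartheta)+2\vartheta\delta^2 .
\end{align*}
Also $e^2\le C\Lambda\nu^2(\pi+\vartheta)$. The left side of \eqref{s3} equals $\beta+e(\delta-2k)-e^2$, and $|\delta-2k|\le|\delta|$. This proves \eqref{s3}.
\end{proof}

Next we show that correction is fast, however degenerate $G$ is.

\begin{lem}\label{correct}
Suppose that a state has $\Res\le\eta$. Then $\sum_j\rho_j^2/\mu$ is moderate. The correction stops after $O(\Lambda^4)$ steps, at a pair $(a,E)$ with
\[
\|(a,E)\|\le C\Lambda^{-2},\qquad \Res\le C\Lambda\|(a,E)\|+2\vartheta .
\]
Here $\Res$ refers to the state before the correction.
\end{lem}

\begin{proof}
Since $q_j\ell_j\ell_j^T\preceq S^TVS\preceq(1+\eta)\mu I$, we have $q_j\rho_j^2\le(1+\eta)\mu$. If $\rho_j\ge\lambda$, then $q_j\ge\mathbb P(|\zeta_0|>1)>0.3$. Hence $\rho_j^2\le\max\{\lambda^2,4\mu\}$, which proves the first claim.

Fix $(a,E)$ in the ball $\mathcal B=\{\|(a,E)\|\le\Lambda^{-3/2}\}$, and let $T=I+E$. Mark the quantities of the state $(z,\mu,y+Sa,ST)$ by primes. By \eqref{stein},
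\begin{equation}\label{grad}
\nabla\Phi(a,E)=\Big(T^{-1}R_y',\ \tfrac12\big(T^{-1}R_S'+R_S'T^{-1}\big)\Big).
\end{equation}
Since $T$ is close to $I$, the numbers $\|\nabla\Phi(a,E)\|$ and $\Res'$ are within a factor $2$ of each other.

Both $|\xi_j'-\xi_j|$ and $|\rho_j'-\rho_j|$ are at most $\Lambda^{-3/2}\rho_j$. Lemma~\ref{scalar}(a) gives $\frac12V-\vartheta GG^T\preceq V'\preceq2V+\vartheta GG^T$. With the first claim, this yields
\begin{equation}\label{V}
\tfrac13I\preceq\mu^{-1}S^TV'S\preceq3I .
\end{equation}
For random vectors $U$ define a seminorm by
\[
\|U\|_*^2=\mu^{-1}\,\E\Big[\|SU\|_H^2+\sum_j1\{|\Xi_j'|>\omega\lambda\}(\ell_j^TU)^2\Big].
\]
The second derivative of $\Phi$ at $(a,E)$ in a direction $(\dot a,\dot E)$ is
\[
\mathcal H=\|\dot a+\dot E\zeta\|_*^2+\|T^{-1/2}\dot ET^{-1/2}\|_F^2 .
\]
The last term is within a factor $2$ of $\|\dot E\|_F^2$. By \eqref{V}, $\|\dot a\|_*^2$ is within a factor $3$ of $\|\dot a\|^2$. Splitting at $(\ell_j^T\dot E\zeta)^2=\Lambda\|\dot E\ell_j\|^2$ gives
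\[
\E\big[1\{|\Xi_j'|>\omega\lambda\}(\ell_j^T\dot E\zeta)^2\big]\le(\Lambda q_j'+\vartheta)\|\dot E\ell_j\|^2 .
\]
So $\|\dot E\zeta\|_*^2\le4\Lambda\|\dot E\|_F^2$, again by \eqref{V}. The triangle inequality for $\|\cdot\|_*$, used in both directions, now gives
\[
(C\Lambda)^{-1}\|(\dot a,\dot E)\|^2\le\mathcal H\le C\Lambda\|(\dot a,\dot E)\|^2\qquad\text{throughout }\mathcal B .
\]

Since $\|\nabla\Phi(0,0)\|=\Res\le\Lambda^{-3}$, the minimizer of $\Phi$ on $\mathcal B$ has norm at most $C\Lambda^{-2}$ and is interior. Each gradient step contracts the distance to it by the factor $1-1/(C\Lambda^3)$. The iterates therefore have norm at most $C\Lambda^{-2}$, stay in $\mathcal B$, and reach $\Res'\le\vartheta$ within $O(\Lambda^4)$ steps. The last inequality of the lemma holds because $\nabla\Phi$ is $C\Lambda$-Lipschitz on $\mathcal B$.
\end{proof}

We measure the splitting residual $r$ with the matrix
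\[
M=\begin{bmatrix}(1-\omega)I&-\omega A_2^T\\-\omega A_2&(1-\omega)I\end{bmatrix},\qquad\text{and put}\quad \Psi=\|r\|_M^2/\mu .
\]
Since $\omega\le\frac13$ and $\omega\|A_2\|\le(1-\omega)/2$, we have $\frac13I\preceq M\preceq\frac32I$. Substituting \eqref{wr} gives
\begin{equation}\label{Mr}
Mr=\Big(c(z)-x+\omega(x-\hat x+A_2^Tu),\ \ \omega(u+b_2-A_2x)\Big).
\end{equation}
In the next lemma, $\Delta$ is the difference between two states, with the same $\zeta$ used for both. The lemma does not involve $\mu$, and it allows $S$ to be singular.

\begin{lem}\label{pair}
Let $\cD=\langle\Delta x,\Delta c-\Delta x\rangle$. Then $\langle\Delta r,\Delta w\rangle_M=\omega\|\Delta w\|^2+\cD$, and
\begin{align}
\cD&\ge\|\Delta y\|_H^2-\E\langle\Delta\Gamma,\Delta Y\rangle,\label{p1}\\
\cD&\ge\langle\Delta x,\Delta\xi-\Delta x\rangle-\langle\E\Delta\Gamma,\Delta y\rangle .\label{p2}
\end{align}
\end{lem}

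\begin{proof}
The identity follows from \eqref{Mr}, because the terms with $A_2$ cancel. We have $\Delta c=\Delta\Xi+G^T\Delta Y$ and $G\Delta X=H\Delta Y-\Delta\Gamma$. Therefore
\[
\langle\Delta x,\Delta c\rangle=\E\langle\Delta X,\Delta\Xi\rangle+\E\|\Delta Y\|_H^2-\E\langle\Delta\Gamma,\Delta Y\rangle .
\]
Soft thresholding satisfies $\langle\Delta X,\Delta\Xi\rangle\ge\|\Delta X\|^2$, so Jensen's inequality gives \eqref{p1}. Taking expectations first gives $\Delta c=\Delta\xi+G^T\Delta y$ and $G\Delta x=H\Delta y-\E\Delta\Gamma$, which imply \eqref{p2}.
\end{proof}

The following lemma is the central estimate.

\begin{lem}\label{step}
Suppose that an iteration starts with $\Res\le\vartheta$ and $\Psi\le n\kappa$. Then it takes $O(\Lambda^4)$ Newton steps. At its end,
\[
\Psi'\le\Psi+12\Lambda^{-10}\quad\text{if it is full},\qquad \Psi'\le\Psi-10\Lambda^{-10}\quad\text{if it is partial}.
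\]
\end{lem}

\begin{proof}
\emph{Step 1: cost.} Let dots denote derivatives in $\tau$. We have $\|\dot y\|_V\le\|\dot c\|\le2\|r\|$, because $GQG^T\preceq V$ and $Q\preceq I$. Hence $\|S^{-1}\dot y\|$ is moderate. By Lemma~\ref{correct}, so is $\|\dot\xi\|/\sqrt\mu$. Moreover,
\[
|\partial_\xi\chi|\le1,\qquad \rho|\partial_\xi q|\le1,\qquad S^THS\preceq2\mu I .
\]
Along the prediction, the derivatives of $S^T(Hy+h-Gx)/\mu$ and $S^TVS/\mu$ therefore have norm at most $2\|S^{-1}\dot y\|+\sum_j\rho_j|\dot\xi_j|/\mu$. It follows that $R(\tau)$ has a moderate Lipschitz constant. As $R(0)<\eta/2$, bisection succeeds within $O(\Lambda)$ evaluations. Lemma~\ref{correct} bounds the cost of the correction.

Mark the corrected state by primes, and let $\Delta$ be its difference from the starting state. Thus
\[
z'=z-\tau r,\qquad \mu'=(1-\tau\alpha)\mu,\qquad y'=y_\tau+Sa,\qquad S'=ST,\qquad T=I+E,
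\]
with $\|(a,E)\|\le C\Lambda^{-2}$. Put $\delta=\Delta\xi$. Both $\|S^{-1}\Delta y\|$ and $\|\delta\|^2/\mu$ are moderate. Both states have $\Res\le\vartheta$, so \eqref{stein} gives
\begin{equation}\label{small}
\|S^T\E\Delta\Gamma\|\le\mu\cdot\negl,\qquad |\langle\E\Delta\Gamma,\Delta y\rangle|\le\mu\cdot\negl .
\end{equation}

\emph{Step 2: $\cD$ controls $E$.} We have $\Delta Y=\Delta y+SE\zeta$. By \eqref{stein}, \eqref{p1} and \eqref{small},
\begin{align*}
\cD/\mu&\ge\tr\big[(I-(1-\tau\alpha)T^{-1})E\big]-\negl\\
&=\tr(T^{-1}E^2)+\tau\alpha\tr(T^{-1}E)-\negl\\
&\ge\tfrac12\|E\|_F^2-2\alpha\sqrt p\,\|E\|_F-\negl\ \ge\ \tfrac14\|E\|_F^2-4\alpha^2p-\negl .
\end{align*}
Since $\alpha^2p\le\Lambda^{-10}$, we obtain
\begin{equation}\label{Z}
Z:=\cD/\mu+5\Lambda^{-10}\ge\tfrac14\|E\|_F^2\ge0 .
\end{equation}

\emph{Step 3: $\cD$ controls $a$.} Apply Lemma~\ref{scalar}(b) to $(\xi_j,\delta_j,\rho_j,\rho_j')$, and index its quantities by $j$. Then $\Delta x_j=k_j+e_j$ and $\nu_j\le\|E\ell_j\|$. A coordinate with $g_j=0$ contributes a nonnegative term to \eqref{p2} and nothing to any product with $G$, so we omit such coordinates.

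By Lemma~\ref{scalar}(a), $\pi_j\le2q_j'+\vartheta$. Therefore
\[
W:=\sum_j(\pi_j+\vartheta)\ell_j\ell_j^T\preceq C\mu I,\qquad \sum_j\nu_j^2(\pi_j+\vartheta)\le\tr(EWE)\le C\mu Z .
\]
Sum \eqref{s3} over $j$, and use \eqref{p2} and \eqref{small}. This gives
\begin{equation}\label{beta}
\mu^{-1}\sum_j\beta_j\le C\Lambda Z+\negl .
\end{equation}
By Cauchy--Schwarz and \eqref{s2},
\begin{equation}\label{esum}
\Big\|\sum_je_j\ell_j\Big\|^2\le\|W\|\sum_j\frac{e_j^2}{\pi_j+\vartheta}\le C\Lambda\mu^2Z .
\end{equation}
The equations $H\Delta y=G\Delta x+\E\Delta\Gamma$ and $\delta=\Delta c-G^T\Delta y$ imply
\[
V\Delta y=GQ\Delta c+G(\Delta x-Q\delta)+\E\Delta\Gamma .
\]
The prediction satisfies $V(y_\tau-y)=GQ\Delta c$. Subtracting and multiplying by $S^T$ gives
\[
S^TVSa=\sum_j(k_j-q_j\delta_j)\ell_j+\sum_je_j\ell_j+S^T\E\Delta\Gamma .
\]
Bound the first sum by \eqref{s1} and \eqref{beta}, the second by \eqref{esum}, and the last term by \eqref{small}. Together with \eqref{Z}, this yields
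\begin{equation}\label{aE}
\|(a,E)\|\le C\big(\Lambda^{3/2}Z+\sqrt{\Lambda Z}\big)+\negl .
\end{equation}

In a partial iteration $R(\tau)\ge\eta/2$, so Lemma~\ref{correct} gives $\|(a,E)\|\ge\Lambda^{-4}/C$. Then \eqref{aE} forces $Z\ge\Lambda^{-9}/C\ge10\Lambda^{-10}$. We conclude that
\begin{equation}\label{D}
\cD\ge-5\Lambda^{-10}\mu\quad\text{always},\qquad \cD\ge5\Lambda^{-10}\mu\quad\text{in a partial iteration}.
\end{equation}

\emph{Step 4: the splitting residual.} We have $\Delta w+\Delta r=-\tau r$. Use Lemma~\ref{pair}, $\tau\le1$ and $M\preceq\frac32I$ to get
\begin{align*}
\|r'\|_M^2-\|r\|_M^2&=-\tfrac2\tau\langle\Delta r,\Delta w\rangle_M-\big(\tfrac2\tau-1\big)\|\Delta r\|_M^2\\
&\le-\tfrac\omega\tau\big(\|\Delta w\|_M^2+\|\Delta r\|_M^2\big)-\tfrac2\tau\cD\\
&\le-\tfrac{\omega\tau}2\|r\|_M^2-\tfrac2\tau\cD .
\end{align*}
Since $\alpha\le\omega/2$, it follows that $\Psi'\le\Psi-2\cD/(\tau\mu')$. Now apply \eqref{D}, noting that $\frac56\mu\le\mu'\le\mu$ and that $\tau=1$ in a full iteration.
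\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $w^\star=(x^\star,A_2x^\star-b_2)$. Multiplying the KKT conditions of \eqref{prox} by $\omega$ gives a vector $y^\star$ with
\[
Hy^\star+h=Gx^\star,\qquad x^\star=\soft\big(c(w^\star)-G^Ty^\star\big).
\]
Thus the choice $z=w^\star$, $y=y^\star$, $S=0$ has $w=w^\star$, $r=0$ and $\Gamma=0$.

\emph{Initialization.} Every state has $|x_j-\xi_j|\le\lambda$ and $(1-q_j)\rho_j\le\lambda$. Before the first correction we also have
\[
Hy+h=G\xi,\qquad S^T(H+GG^T)S=\mu I,\qquad \rho_j\le\sqrt\mu .
\]
Hence $\|R_y\|\le\lambda\sqrt{n/\mu}$ and $\|R_S\|_F\le\sum_j(1-q_j)\rho_j^2/\mu\le n\lambda/\sqrt\mu$. So $\Res\le2\Omega/\sqrt{\mu_0}=\eta$, and Lemma~\ref{correct} applies.

Since $F(x^0)-F(x^\star)\ge\frac12\|x^0-x^\star\|^2+\frac12\|A_2(x^0-x^\star)\|^2$, we have $\|z-w^\star\|\le\Omega$. The map
\[
c\mapsto c-G^T(H+GG^T)^{-1}(Gc-h)
\]
is nonexpansive. It sends $c(z)$ to $\xi$, and it sends $x^\star+G^Ty^\star$ to $x^\star$. The point $x^\star+G^Ty^\star$ lies within $\lambda\sqrt n$ of $c(w^\star)$. So $\|\xi-x^\star\|\le C\Omega$ before the correction.

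The correction moves $\xi$ by $\|G^TSa\|\le C\Lambda^{-2}\sqrt{\mu_0}$. After it, $\|x-x^\star\|$ is at most $C\Lambda^{-2}\sqrt{\mu_0}$, and by \eqref{wr} so is $\|r\|$. The loop therefore starts with $\Psi\le C\Lambda^{-4}$.

\emph{Number of steps.} A full iteration multiplies $\mu$ by $1-\alpha$, and no iteration increases $\mu$. So there are at most $1+\alpha^{-1}\log(\mu_0/\mu_{\rm end})\le\Lambda/\alpha$ full iterations. Note that $\Lambda^5\le1/\alpha\le6\sqrt\kappa+\Lambda^5\sqrt{p+1}$. By induction, Lemma~\ref{step} applies to every iteration and gives
\[
\Psi\le C\Lambda^{-4}+12\Lambda^{-9}/\alpha\le n\kappa .
\]
Since $\Psi\ge0$, the number of partial iterations is at most $C\Lambda^6+2\Lambda/\alpha=O(\Lambda/\alpha)$. Each iteration costs $O(\Lambda^4)$ Newton steps. The total is $O(\Lambda^5/\alpha)$, as claimed.

\emph{Accuracy.} Apply Lemma~\ref{pair} to the final state and the exact solution above. Here $\Delta r=r$, $\Delta\Gamma=\Gamma$ and $\Delta Y=\Delta y+S\zeta$. By \eqref{stein},
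\begin{align*}
\E\langle\Gamma,\Delta Y\rangle&=\tr(S^TVS)+\mu\langle R_y,S^{-1}\Delta y\rangle\\
&\le2\mu p+\vartheta\sqrt{2\mu}\,\big(\|\Delta y\|_H+\|G^T\Delta y\|\big).
\end{align*}
Moreover $G^T\Delta y=\Delta(c-x)-\Delta(\xi-x)$. By \eqref{Mr}, its norm is at most $C(\|r\|+\|\Delta w\|+\Omega)$. Inequality \eqref{p1} now gives
\[
\omega\|\Delta w\|^2+\|\Delta y\|_H^2\le C\|r\|\|\Delta w\|+2\mu p+C\vartheta\sqrt\mu\,\big(\|\Delta y\|_H+\|r\|+\|\Delta w\|+\Omega\big).
\]
We have $\vartheta\Omega\le\sqrt\mu$, $\omega^{-2}\le9\kappa$ and $\mu\le\mu_{\rm end}$. Young's inequality yields
\[
\|x-x^\star\|^2\le\|\Delta w\|^2\le C\kappa\mu(\Psi+p+1)\le Cn\kappa^2\mu_{\rm end}\le\varepsilon^2\Omega^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The choices $t=0$ and $t=\rank(A\Pi)$ give the first and third terms of the minimum. For the second, take $t=\min\{\lfloor\sqrt\sigma\|A\|_F\rfloor,\rank(A\Pi)\}$ and use $\gamma_{t+1}^2\le\|A\|_F^2/(t+1)$, noting that $\gamma_{t+1}=0$ when $t=\rank(A\Pi)$.
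\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
By Theorem~\ref{main}, $J$ is the support of $x^\star$, and $x_J$ has the signs of $x^\star_J$. Let $\hat y$ minimize \eqref{dual}. By \eqref{kkt}, $x^\star_J=\tilde x_J-\sigma\bar A_J^T\hat y$, and $\hat y$ solves \eqref{last}.

The matrix in \eqref{last} is a sum of two positive semidefinite matrices. Any other solution $y$ therefore satisfies $H_0(y-\hat y)=0$ and $\bar A_J^T(y-\hat y)=0$. So $y$ gives the same $x^\star_J$. Writing $y=(u,v)$, we also get $u=\hat u$ and $B_J^T(v-\hat v)=0$. If $\rank(B_J)=s$, this forces $y=\hat y$.
\end{proof}

\end{document}
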